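# Where the Duality Gap in Linear Vector Optimization Reopens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamel, Heyde, Löhne, Tammer and Winkler used a set-valued dual to remove the duality gap at $b=0$ for linear vector problems over the nonnegative orthant. We replace the orthant by a closed convex pointed generating cone and consider solvable problems with at least two objectives, $m$ equations, an interior point condition and a closed upper image. Converse duality holds for all such problems with $b=0$ if and only if $m$ exceeds a threshold determined by the cone. The threshold is $\lfloor k^2/4\rfloor$ for positive semidefinite $k\times k$ matrices and is positive for every nonpolyhedral semialgebraic cone. If all continuous linear data are allowed, it is infinite for every closed convex pointed generating cone in an infinite dimensional Banach space.

*Keywords:* Set-valued duality, linear vector optimization, conic constraints, polyhedral Banach spaces

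*Mathematics Subject Classification:* 90C29, 90C46, 90C48, 46B20

## 1. Introduction

A converse duality theorem guarantees that every optimal value of a dual problem is an optimal value of the primal one. For linear vector problems with constraints $Ax=b$, $x\ge0$, the classical theories of Isermann [11] and Jahn [12] need $b\neq0$; see also Brumelle [5]. Hamel, Heyde, Löhne, Tammer and Winkler [10] removed this restriction by taking the whole efficient set of the Lagrangean as the dual objective. Their ordering cone need not be polyhedral, but their constraint cone is $\mathbb R^n_+$. Jahn's theory for $b\ne0$ allows general constraint cones and infinite dimensional spaces, under regularity and closedness assumptions.

Boţ, Grad and Wanka [4] showed that, over the orthant, the dual of [10] has the same optimal values as two duals that contain a scalarizing weight among their variables. Boţ and Grad [3] extended one of these, including converse duality, to infinite dimensions. One might therefore expect the theorem of [10] to extend as well. This note determines how far it does.

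We consider a closed convex pointed generating constraint cone $Q$, at least two objectives and $m$ equations. The problems are assumed to be solvable, to satisfy $b\in\operatorname{int}A(Q)$ and to have a closed upper image. We associate a number $\tau(Q)$ with the cone and prove that converse duality holds for all these problems with $b=0$ exactly when $m>\tau(Q)$. For $m\le\tau(Q)$ there is a problem whose efficient set is a half-line while that of its dual is the entire line.

We compute $\tau$ for products of orthants, second-order cones and semidefinite cones. We then show that $\tau(Q)=\infty$ for *every* cone of the above kind in an infinite dimensional Banach space. If the data are restricted to a separable predual, a weak\* closed cone with finite threshold exists precisely when the predual has an equivalent polyhedral norm.

The nearest geometric results are Mirkil's theorem that a nonpolyhedral closed convex cone in $\mathbb R^n$ has a nonclosed projection [15], and Lindenstrauss' theorem that no infinite dimensional dual space is polyhedral [14]. A nonclosed image does not suffice to produce our gap (Section 4.3). We need an image that has lost its whole boundary except the origin. In infinite dimensions we obtain such images by combining a category argument with methods of Fonf [6], [7], [8].

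## 2. Notation and auxiliary results

### 2.1. Notation

Cones contain the origin. The following assumptions apply throughout.

**Standing assumptions:**

- $Z\ne\{0\}$ is a real Banach space and $Y=Z^*$. Where stated, we allow instead that $Y$ is a Banach space and $Z=Y^*$. A linear map $Z\to\mathbb R^d$ is *admissible* if its components belong to $Y$.
- $Q\subset Z$ is a $\sigma(Z,Y)$-closed convex cone that is pointed ($Q\cap-Q=\{0\}$) and generating ($Q-Q=Z$).
- $m\ge1$, $p\ge2$, $b\in\mathbb R^m$, and $A:Z\to\mathbb R^m$, $C:Z\to\mathbb R^p$ are admissible.
- $K\subset\mathbb R^p$ is a closed convex pointed cone, $K\ne\{0\}$.

For $Y=Z^*$, the closedness of $Q$ is just norm closedness. Sections 2 and 3.1, Lemma 3.8 and Proposition 3.9 cover both choices of $Y$.

Let $Q^*=\{c\in Y:c\ge0\text{ on }Q\}$. By the Hahn–Banach theorem, $Q^*$ separates the points of $Z$. For $c\in Q^*$ put
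$$E(c)=Q\cap\ker c,\qquad E(c)^\perp=\{f\in Y:f=0\text{ on }E(c)\}.$$
The nonempty set $\operatorname{int}K^*$ consists of the $\gamma\in\mathbb R^p$ that are positive on $K\setminus\{0\}$. For $M\subset\mathbb R^p$ let
$$\operatorname{Eff}[M;K]=\{y\in M:(y-K\setminus\{0\})\cap M=\emptyset\}.$$
As in [17], $\operatorname{ri}M$ and $0^+M$ denote the relative interior and the recession cone. We use the following separation result.

**Lemma 2.1** ([10], Lemma 2.2). *Let $M\subset\mathbb R^p$ be nonempty, closed and convex.*

(i) *If $M$ is polyhedral and $M\cap-K=\{0\}$, some $\gamma\in\operatorname{int}K^*$ is nonnegative on $M$.*

(ii) *If $M\cap-K=\emptyset$ and $0^+M\cap-K=\{0\}$, some $\gamma\in\operatorname{int}K^*$ is positive on $M$.*

### 2.2. The primal and the dual problem

The primal problem is to find
$$\operatorname{Eff}[C(\mathcal X);K],\qquad \mathcal X=\{x\in Q:Ax=b\}.\tag{P}$$
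Following [10], for $U\in\mathbb R^{m\times p}$ put
$$L(x,U)=Cx+U^T(b-Ax),\qquad G(U)=\operatorname{Eff}[L(Q,U);K].$$
With $\mathcal U=\{U:G(U)\ne\emptyset\}$ and $G(\mathcal U)=\bigcup_{U\in\mathcal U}G(U)$, the dual problem is to find
$$\operatorname{Eff}[G(\mathcal U);-K].\tag{D}$$
Since $C(\mathcal X)\subset L(Q,U)$ for all $U$, weak duality holds:
$$G(\mathcal U)\cap(C(\mathcal X)+K\setminus\{0\})=\emptyset.\tag{1}$$
In particular, the points of $G(\mathcal U)\cap C(\mathcal X)$ are efficient for both problems. By *converse duality* we mean the inclusion
$$\operatorname{Eff}[G(\mathcal U);-K]\subset\operatorname{Eff}[C(\mathcal X);K].$$

We call (P) *regular* if $b\in\operatorname{int}A(Q)$, the upper image $C(\mathcal X)+K$ is closed, and $\operatorname{Eff}[C(\mathcal X);K]\neq\emptyset$. The first condition holds if $A$ is onto and $\mathcal X$ meets $\operatorname{int}Q$. For $b=0$ it says that $A(Q)=\mathbb R^m$. It gives scalar duality in the usual way.

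**Lemma 2.2.** *If $b\in\operatorname{int}A(Q)$, $f\in Y$ and $\alpha=\inf_{\mathcal X}f$ is finite, there is $v\in\mathbb R^m$ with $f-v^TA\in Q^*$ and $v^Tb=\alpha$.*

**Proof.** The convex function $z\mapsto\inf\{f(x):x\in Q,\ Ax=z\}$ is finite at the interior point $b$ of its domain. It therefore has a subgradient $v$ there ([17], Theorems 7.2 and 23.4). Thus $f-v^TA\ge\alpha-v^Tb$ on the cone $Q$, which gives $f-v^TA\in Q^*$ and $\alpha\le v^Tb$. Evaluation on $\mathcal X$ gives $\alpha\ge v^Tb$. □

### 2.3. Open shadows

**Definition 2.3.** A *shadow* of $Q$ is a set $T(Q)$ with $T:Z\to\mathbb R^d$ admissible. We call it an *open shadow* if $T(Q)\ne\mathbb R^d$ and $T(Q)\setminus\{0\}$ is nonempty and open in $\mathbb R^d$. The *threshold* of $Q$ is
$$\tau(Q)=\sup\{d-1: Q\text{ has an open shadow in }\mathbb R^d\}.$$

A nonzero element of $Q^*$ gives an open shadow in $\mathbb R$, so $\tau(Q)\ge0$. For $d\ge2$ an open shadow is never closed, because $\mathbb R^d\setminus\{0\}$ is connected. Hence polyhedral cones have threshold $0$.

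For $c\in Q^*$ let $S(c,A)=\{c-v^TA:v\in\mathbb R^m\}\cap Q^*$. We call the pair $(c,A)$ *tangential* if $A(Q)=\mathbb R^m$ and
$$E(s)\subset\ker A\quad\text{for all }s\in S(c,A).\tag{2}$$

**Lemma 2.4.** *If $(c,A)$ is tangential, then $c(x_0)>0$ for some $x_0\in Q\cap\ker A$, and the map $T=(c,A)$ gives an open shadow in $\mathbb R^{m+1}$. A tangential pair with $m$ equations exists if and only if $m\le\tau(Q)$.*

**Proof.** Let $(c,A)$ be tangential. Choose $x_+,x_-\in Q$ with $Ax_+=-Ax_-\ne0$. By (2), $c(x_+)>0$, so $x_0=x_++x_-$ is as required. The shadow $T(Q)$ is thus neither $\{0\}$ nor $\mathbb R^{m+1}$.

Suppose that $x\in Q$ and $Tx\notin\operatorname{int}T(Q)$. A supporting hyperplane gives $(\alpha,v)\ne0$ with $s=\alpha c-v^TA\in Q^*$ and $s(x)=0$. Evaluation at $x_0$ shows $\alpha\ge0$, and $A(Q)=\mathbb R^m$ excludes $\alpha=0$. Now (2) yields $Ax=0$, and then $c(x)=0$. Hence $T(Q)$ is an open shadow and $m\le\tau(Q)$.

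Conversely, let $W=T(Q)\subset\mathbb R^d$ be any open shadow with $d>m$. Choose $w\in W\setminus\{0\}$, a vector $\gamma\neq0$ that is nonnegative on $W$, and a linear surjection $\Pi:\mathbb R^d\to\mathbb R^m$ with $\Pi w=0$. Put $c=\gamma^TT$ and $A=\Pi T$. Since $w\in\operatorname{int}W$, we have $A(Q)=\mathbb R^m$ and $\gamma^Tw>0$.

Every $s\in S(c,A)$ has the form $\beta^TT$, where $\beta=\gamma-\Pi^Tv$ is nonnegative on $W$. As $\beta^Tw>0$, the vector $\beta$ is nonzero and hence positive on the open set $W\setminus\{0\}$. So $x\in E(s)$ implies $Tx=0$, which proves (2). □

**Lemma 2.5.** *Let $c\in Q^*$, and let $R\subset E(c)^\perp$ be a finite dimensional subspace with $(c+R)\cap Q^*=\{c\}$. Then $\dim R\le\tau(Q)$.*

**Proof.** Assume $m=\dim R\ge1$, and let the components of $A$ be a basis of $R$. The hypothesis implies $R\cap Q^*=\{0\}$. Thus no nonzero functional is nonnegative on the convex cone $A(Q)$, and $A(Q)=\mathbb R^m$. Since $S(c,A)=\{c\}$, the pair $(c,A)$ is tangential. □

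## 3. Converse duality over general cones

### 3.1. The threshold theorem

**Theorem 3.1.** *Fix $Q$, $K$, $p$ and $m$ as in the standing assumptions.*

(i) *Let* (P) *be regular, and let $b\ne0$ or $m>\tau(Q)$. Then*
$$G(\mathcal U)-K\setminus\{0\}=\mathbb R^p\setminus(C(\mathcal X)+K),\tag{3}$$
$$\operatorname{Eff}[G(\mathcal U);-K]=G(\mathcal U)\cap C(\mathcal X)\subset\operatorname{Eff}[C(\mathcal X);K].\tag{4}$$
*If $C(\mathcal X)$ or $C(\mathcal X)+K$ is polyhedral, the inclusion in* (4) *is an equality.*

(ii) *If $m\le\tau(Q)$, there are a regular problem with $b=0$ and a vector $w\ne0$ such that*
$$C(\mathcal X)=\operatorname{Eff}[C(\mathcal X);K]=\mathbb R_+w,\qquad \operatorname{Eff}[G(\mathcal U);-K]=\mathbb Rw.$$
*For this problem both* (3) *and converse duality fail.*

The case $b\ne0$ follows the classical pattern of [12] and is included for comparison. The next lemma isolates a step from the proof of Theorem 3.7 in [10].

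**Lemma 3.2.** *Let $\gamma\in\operatorname{int}K^*$ and $s=\gamma^TC-v^TA\in Q^*$. If some $\bar x\in E(s)$ satisfies $A\bar x\ne b$, then*
$$\{y\in\mathbb R^p:\gamma^Ty=v^Tb\}\subset G(\mathcal U).$$

**Proof.** Let $\gamma^Ty=v^Tb$, and put $z=b-A\bar x$ and $r=y-C\bar x$. Then $\gamma^Tr=v^Tz$. The matrix defined by
$$U^T=\frac{\gamma v^T}{\gamma^T\gamma}+\Bigl(r-\frac{v^Tz}{\gamma^T\gamma}\gamma\Bigr)\frac{z^T}{z^Tz}$$
satisfies $U\gamma=v$ and $U^Tz=r$. Hence $L(\bar x,U)=y$ and $\gamma^TL(x,U)=v^Tb+s(x)\ge\gamma^Ty$ for all $x\in Q$. So $y\in G(U)$. □

**Proof of Theorem 3.1.** (i) The inclusion "$\subset$" in (3) follows from (1). Put $M=C(\mathcal X)+K$ and let $\bar y\notin M$. Since $M$ is closed, $\bar y+k_0\notin M$ for some $k_0\in K\setminus\{0\}$. The existence of an efficient point gives $0^+M\cap-K=\{0\}$. Lemma 2.1(ii), applied to $M-\bar y-k_0$, yields $\gamma\in\operatorname{int}K^*$ with
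$$\alpha:=\inf_{x\in\mathcal X}\gamma^TCx\ge\gamma^T(\bar y+k_0)>\gamma^T\bar y.$$
By Lemma 2.2 there is $v$ with $c=\gamma^TC-v^TA\in Q^*$ and $v^Tb=\alpha$.

If $b\ne0$, Lemma 3.2 applies with $s=c$ and $\bar x=0$. If $b=0$ and $m>\tau(Q)$, then $\alpha=0$ and $(c,A)$ is not tangential, by Lemma 2.4. So Lemma 3.2 applies to some $s\in S(c,A)$. In both cases $G(\mathcal U)$ contains the hyperplane $\{y:\gamma^Ty=\alpha\}$. This hyperplane contains $\bar y+tk_0$ for some $t>0$, which proves (3).

By (3), an efficient point of (D) lies in $C(\mathcal X)+K$, and by (1) it lies in $C(\mathcal X)$. This proves (4).

Finally, let $C\bar x$ with $\bar x\in\mathcal X$ be efficient, and let $C(\mathcal X)$ or $M$ be polyhedral. By Lemma 2.1(i), $\bar x$ minimizes $\gamma^TC$ on $\mathcal X$ for some $\gamma\in\operatorname{int}K^*$. Take $v$ from Lemma 2.2 and any $U$ with $U\gamma=v$. Then $\bar x$ minimizes $\gamma^TL(\cdot,U)$ on $Q$, so $C\bar x\in G(U)$.

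(ii) Let $(c,A)$ be a tangential pair with $m$ equations. Choose $w\ne0$ orthogonal to some element of $\operatorname{int}K^*$, so that $\mathbb Rw\cap K=\{0\}$. Put $b=0$ and $Cx=c(x)w$. Lemma 2.4 gives $C(\mathcal X)=\mathbb R_+w$. All points of this ray are efficient, and $\mathbb R_+w+K$ is closed ([17], Corollary 9.1.2). Thus the problem is regular.

Lemma 3.2 with $v=0$ and $s=0$ shows that
$$\gamma^\perp\subset G(\mathcal U)\quad\text{whenever }\gamma\in\operatorname{int}K^*,\ \gamma^Tw=0.\tag{5}$$
In particular, $\mathbb Rw\subset G(\mathcal U)$. We claim that
$$G(\mathcal U)\cap(\mathbb Rw+K\setminus\{0\})=\emptyset.\tag{6}$$

Suppose that $y=tw+k\in G(U)$ with $k\in K\setminus\{0\}$. The convex cone $N=(C-U^TA)(Q)$ contains $w$ and $y$, so $k\in\operatorname{span}N$. As $y$ is efficient in $N$, it cannot belong to $\operatorname{ri}N$. Hence some $\gamma\in\mathbb R^p$ is nonnegative on $N$, vanishes at $y$, and does not vanish identically on $N$. In other terms,
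$$s=(\gamma^Tw)c-(U\gamma)^TA\in Q^*\setminus\{0\}.$$
We have $\gamma^Tw\ge0$, and equality is impossible because $A(Q)=\mathbb R^m$. After scaling, $s\in S(c,A)$. Write $y=(C-U^TA)x$ with $x\in Q$. Then $s(x)=0$, so (2) gives $Ax=0$ and $y=c(x)w$. This forces $k\in\mathbb Rw\cap K=\{0\}$, a contradiction.

By (6), all points of $\mathbb Rw$ are efficient for (D), and any other point $y\in G(\mathcal U)$ lies outside $\mathbb Rw+K$. For such $y$, Lemma 2.1(ii) applied to $\mathbb Rw-y$ gives $\gamma\in\operatorname{int}K^*$ with $\gamma^Tw=0$ and $\gamma^Ty<0$. By (5), $y$ is not efficient for (D). Finally, $-w$ belongs to the right-hand side of (3) but not to the left-hand side. □

**Corollary 3.3.** *Let $p=2$. The efficient sets of* (P) *and* (D) *coincide for all regular problems with $m$ equations and $b=0$ if and only if $m>\tau(Q)$.*

**Proof.** The upper image is a closed convex cone in the plane, hence polyhedral. Apply Theorem 3.1. □

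**Remark 3.4.** In finite dimensions, a regular problem with $b=0$ can violate (3) or (4) only if $\mathcal X\cap\ker C\ne\{0\}$. Indeed, regularity gives $C(\mathcal X)\cap-K=\{0\}$. If also $\mathcal X\cap\ker C=\{0\}$, the closed cone $M=C(\mathcal X)+K$ is pointed. In the proof of (3) we can then perturb $\gamma$ so that it is positive on $M\setminus\{0\}$. The map $(c,A)$ then has no zero on $Q\setminus\{0\}$, so its shadow is closed. By Lemma 2.4 the pair is not tangential, and the proof goes through.

### 3.2. Finite dimensional cones

Let $Z=Y=\mathbb R^n$. For a nonempty face $F$ of $Q^*$ put
$$F^\triangle=Q\cap F^\perp,\qquad \delta(F)=n-\dim F-\dim F^\triangle\ge0.$$
We have $E(c)=F^\triangle$ for $c\in\operatorname{ri}F$. The face $F$ is exposed exactly when $F=Q^*\cap(F^\triangle)^\perp$. The upper bound for $\tau(Q)$ below uses the dimension count at extreme points familiar from conic programming [16].

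**Theorem 3.5.** *With $F$ ranging over the nonempty faces of $Q^*$,*
$$\max_{F\text{ exposed}}\delta(F)\le\tau(Q)\le\max_F\delta(F)\le\tau(Q\times Q).$$

**Proof.** Given $F$, choose $c\in\operatorname{ri}F$ and a complement $R$ of $\operatorname{span}F$ in $(F^\triangle)^\perp$. Then $\dim R=\delta(F)$. If $F$ is exposed, $r\in R$ and $c+r\in Q^*$, then $c+r\in F$ and hence $r=0$. Lemma 2.5 gives the first inequality.

For an arbitrary face, $c\pm r\in Q^*$ with $r\in R$ implies $c\pm r\in F$, and again $r=0$. Lemma 2.5, applied to $Q\times Q$, the functional $(c,c)$ and the subspace $\{(r,-r):r\in R\}$, gives the last inequality.

Now let $(c,A)$ be tangential, and let $R$ be the row space of $A$, of dimension $m$. The nonempty closed convex set $S(c,A)$ lies in the pointed cone $Q^*$, so it has an extreme point $s$. Let $F$ be the face of $Q^*$ with $s\in\operatorname{ri}F$. Extremality gives $R\cap\operatorname{span}F=\{0\}$, while (2) gives $R+\operatorname{span}F\subset(F^\triangle)^\perp$. Hence $m\le\delta(F)$. □

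We write $\mathcal L^n$ for the second-order cone in $\mathbb R^n$, $n\ge3$, and $\mathcal S^k_+$ for the cone of real symmetric positive semidefinite $k\times k$ matrices.

**Corollary 3.6.** (i) *If $Q=\mathbb R^l_+\times\prod_i\mathcal L^{n_i}\times\prod_j\mathcal S^{k_j}_+$, then*
$$\tau(Q)=\sum_i(n_i-2)+\sum_j\lfloor k_j^2/4\rfloor.\tag{7}$$

(ii) *If $Q\subset\mathbb R^n$ and $\tau(Q)=0$, then $Q$ has at most countably many exposed faces.*

(iii) *A semialgebraic cone $Q$ has $\tau(Q)=0$ if and only if it is polyhedral.*

**Proof.** (i) The cone is self-dual, and all its faces are exposed. They are products of faces of the factors, and $\delta$ is additive. Faces of an orthant have $\delta=0$, as do the trivial faces of any factor. A boundary ray of $\mathcal L^n$ has $\delta=n-2$. A face of rank $r$ of $\mathcal S^k_+$ has
$$\delta=\binom{k+1}2-\binom{r+1}2-\binom{k-r+1}2=r(k-r).$$

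(ii) For an exposed face $E$ of $Q$, the face $F=Q^*\cap E^\perp$ is exposed and $F^\triangle=E$. Since $\delta(F)=0$, the set $\operatorname{ri}E-\operatorname{ri}F$ is nonempty and open. The nearest point projection onto $Q$ maps it into $\operatorname{ri}E$. Different faces therefore give disjoint open sets.

(iii) Let $\tau(Q)=0$. The exposed points of a compact base of $Q$ form a semialgebraic set, which is countable by (ii) and hence finite. By Straszewicz's theorem ([17], Theorem 18.6), the base is a polytope. The converse was noted after Definition 2.3. □

### 3.3. Infinite dimensional cones

A norm is *polyhedral* if every finite dimensional section of its unit ball is a polytope [13]. A Banach space with an equivalent norm of this kind is *isomorphically polyhedral*.

**Theorem 3.7.** (i) *If $\dim Z=\infty$ and $Y=Z^*$, then $\tau(Q)=\infty$ for every closed convex pointed generating cone $Q\subset Z$.*

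(ii) *Let $Y\neq\{0\}$ be separable and $Z=Y^*$. There is a weak\* closed convex pointed generating cone $Q\subset Z$ with $\tau(Q)<\infty$ if and only if $Y$ is isomorphically polyhedral. In that case there is one whose shadows are all polyhedral.*

The proof requires two preparatory results. We write $\mathbb B_V$ for the closed unit ball of a normed space $V$.

**Lemma 3.8.** *Let $\tau(Q)<\infty$ and $c\in Q^*$, and let $V$ be a closed subspace with $c\in V\subset E(c)^\perp$. There is a finite set $\Phi\subset V$ such that*
$$\|\xi\|\le\max_{g\in\Phi}|\xi(g)|\quad\text{for all }\xi\in V^*\text{ that are nonnegative on }V\cap Q^*.$$

**Proof.** Put $N=V\cap Q^*$. By Lemma 2.5, among the finite dimensional subspaces $R\subset V$ with $(c+R)\cap N=\{c\}$ there is one of largest dimension. Fix it and put $W=R+\mathbb Rc$.

For $f\in V\setminus R$, maximality gives $r\in R$ and $t\ne0$ with $c+r+tf\in N$. Hence $f$ or $-f$ belongs to $N+W$. Consequently $V$ is the union of the sets $\pm(N+j\mathbb B_W)$, $j\in\mathbb N$. These are closed, since $\mathbb B_W$ is compact.

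By Baire's theorem, $f_0+\varepsilon\mathbb B_V\subset N+j\mathbb B_W$ for some $f_0\in V$, $\varepsilon>0$ and $j$. Choose a finite set $\Phi\subset V$ whose convex hull contains $\varepsilon^{-1}(j\mathbb B_W-f_0)$. Then $\mathbb B_V\subset N+\operatorname{conv}\Phi$. If $\xi\ge0$ on $N$, it follows that $-\xi\le\max_{g\in\Phi}|\xi(g)|$ on $\mathbb B_V$. □

**Proposition 3.9.** *If $\tau(Q)<\infty$ and $c\in Q^*$, every separable closed subspace of $E(c)^\perp$ is isomorphically polyhedral.*

Steps 1 and 2 of the proof use the finite threshold. Steps 3 and 4 adapt known Banach space arguments, namely Fonf's use of exposed points [8] and the renorming of spaces with a $\sigma$-compact boundary [7], [9]. We give them in full.

**Proof.** Let $V_0$ be such a subspace. We may enlarge it to contain $c$, and we may assume $\dim V_0=\infty$.

*Step 1: A compact base.* Let $N=V_0\cap Q^*$, and let $V$ be the closure of $N-N$. By Lemma 3.8, a functional on $V_0$ that vanishes on $N$ and on a certain finite set is zero. So $V$ has finite codimension in $V_0$. Adding a finite dimensional summand with the maximum norm preserves polyhedrality, so it suffices to treat $V$.

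Apply Lemma 3.8 to $V$, and approximate each $g\in\Phi$ within $1/2$ by $s_g-s'_g$, where $s_g,s'_g\in N$. With $e=2\sum_g(s_g+s'_g)\in N$ we obtain $\|\xi\|\le\xi(e)$ for all $\xi\in V^*$ that are nonnegative on $N$. Thus
$$B=\{\xi\in V^*:\xi\ge0\text{ on }N,\ \xi(e)=1\}$$
is a weak\* compact subset of $\mathbb B_{V^*}$. It is nonempty because $Q$ is generating. Every $x\in Q$ acts on $V$ as $e(x)\xi$ for some $\xi\in B$.

Since $Q$ is closed and generating, there is $\mu>0$ such that every element of $\mathbb B_Z$ equals $x'-x''$ with $x',x''\in Q$ and $\|x'\|+\|x''\|\le\mu$ (the Krein–Šmulian theorem, see [1]). Therefore $|f|:=\max_{\xi\in B}|\xi(f)|$ satisfies
$$|f|\le\|f\|\le\mu\|e\|\,|f|\qquad(f\in V),$$
and $|\cdot|$ is an equivalent norm on $V$.

*Step 2: The exposed points of the base.* Let $D$ be the set of $\xi\in B$ for which some $c_\xi\in V$ satisfies $\xi(c_\xi)=0$ and $\eta(c_\xi)>0$ for all $\eta\in B\setminus\{\xi\}$. We show that $D$ is a countable union of sets $D_n$ that are totally bounded in norm.

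Let $\xi\in D$. The description of the action of $Q$ on $V$ gives $c_\xi\in Q^*$ and $c_\xi\in\ker\xi\subset E(c_\xi)^\perp$. Apply Lemma 3.8 to $c_\xi$ and $\ker\xi$. Since $(\eta-\xi)(f)=\eta(f-\xi(f)e)$ for $\eta\in B$, we get a finite set $\Phi\subset\ker\xi$ with
$$\|\eta-\xi\|\le(1+\|e\|)\max_{g\in\Phi}|(\eta-\xi)(g)|\qquad(\eta\in B).$$
Fix a countable dense set $\Delta\subset V$, independent of $\xi$. Approximating the elements of $2(1+\|e\|)\Phi$ within distance $1$, we find a finite set $\Psi\subset\Delta$ with
$$\|\eta-\xi\|\le\max_{g\in\Psi}|(\eta-\xi)(g)|\qquad(\eta\in B).\tag{8}$$
For fixed $\Psi$, consider all $\xi\in D$ that satisfy (8). The map $\xi\mapsto(\xi(g))_{g\in\Psi}$ sends them into a bounded subset of $\mathbb R^\Psi$ without decreasing distances. They therefore form a totally bounded set. There are only countably many choices of $\Psi$, which proves the claim.

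*Step 3: A norm attained on multiples of exposed points.* As $V$ is separable, there is a compact operator $J:\ell^2\to V$ with dense range and $|Ju|\le\|u\|/2$. The set $H=J(\mathbb B_{\ell^2})$ is compact and symmetric, and
$$\{f\in V:|f+h|\le1\text{ for all }h\in H\}$$
is the unit ball of an equivalent norm $|\cdot|_1$. For $\xi\in B$ we have $\max_H\xi=\|J^*\xi\|\le1/2$. Hence $\hat\xi=\xi/(1-\|J^*\xi\|)$ has norm at most $1$ with respect to $|\cdot|_1$.

Let $|f|_1=1$. By compactness, $|f+h|=1$ for some $h=Ju$ with $\|u\|\le1$. After changing the signs of $f$ and $u$ if necessary, $\xi(f+h)=1$ for some $\xi\in B$.

Every $\eta\in B$ with $\eta(f+h)=1$ attains its maximum over $H$ at $h$. Thus $J^*\eta=\|J^*\eta\|u$. Since $J^*$ is injective and $\eta(e)=\xi(e)=1$, this forces $\eta=\xi$. Consequently $\xi\in D$, with $c_\xi=e-f-h$, and $\hat\xi(f)=1$.

The sets $\hat D_n=\{\hat\xi:\xi\in D_n\}\subset[1,2]D_n$ are totally bounded. We have shown that each $f\in V$ satisfies $|f|_1=|\zeta(f)|$ for some $\zeta\in\bigcup_n\hat D_n$.

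*Step 4: A polyhedral norm.* We may assume that all $\hat D_n$ are nonempty. Put $\varepsilon_n=2^{-n}$, and let $\Lambda_n\subset\hat D_n$ be a finite $\varepsilon_n/3$-net for the norm dual to $|\cdot|_1$. Define
$$|f|_2=\sup_n\,(1+\varepsilon_n)\max_{\zeta\in\Lambda_n}|\zeta(f)|.$$
Since $(1+\varepsilon_n)(1-\varepsilon_n/3)>1$, Step 3 gives $|f|_1<|f|_2\le2|f|_1$ for $f\ne0$. On a finite dimensional subspace, compactness gives $|f|_2\ge(1+\rho)|f|_1$ for some $\rho>0$. There the terms with $\varepsilon_n<\rho/2$ can be omitted, so $|\cdot|_2$ is a maximum of finitely many linear functionals. □

**Proof of Theorem 3.7.** (i) Since $Q^*$ separates the points of $Z$, it contains linearly independent unit vectors $c_1,c_2,\dots$. Put $c=\sum_j2^{-j}c_j$. Every $c_j$ vanishes on $E(c)$, so $E(c)^\perp$ is infinite dimensional. It is also the dual of $Z/\overline{\operatorname{span}}\,E(c)$.

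A dual space that contains an isomorphic copy of $c_0$ contains one of $\ell^\infty$ [2], and hence one of $\ell^2$. So in any case $E(c)^\perp$ has a separable closed infinite dimensional subspace containing no copy of $c_0$. By Fonf's theorem [6], every infinite dimensional polyhedral Banach space contains a copy of $c_0$. Proposition 3.9 therefore excludes $\tau(Q)<\infty$.

(ii) Let $\tau(Q)<\infty$. Choose a dense sequence $(c_j)$ in $Q^*\cap\mathbb B_Y$ and put $c=\sum_j2^{-j}c_j$. Then $E(c)=\{0\}$, and Proposition 3.9 applies to $Y$ itself.

Conversely, let $Y$ be isomorphically polyhedral. Write $Y=\mathbb R\oplus Y_1$, where $Y_1$ carries an equivalent polyhedral norm, and put
$$Q=\{(t,x)\in\mathbb R\oplus Y_1^*:\|x\|\le t\}.$$
This cone is weak\* closed, convex, pointed and generating. By the Hahn–Banach theorem, the restrictions of $\mathbb B_{Y_1^*}$ to a finite dimensional subspace of $Y_1$ form the dual ball of that subspace, which is a polytope. Hence every shadow of $Q$ is finitely generated. □

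The consequences for arbitrary continuous data can be collected as follows.

**Theorem 3.10. Limits of converse duality.** *Under the standing assumptions with $Y=Z^*$, fix $Q$ and $K$. Let $(\mathrm C_m)$ be the statement that converse duality holds for all regular problems with $m$ equations and $b=0$.*

(i) *If $\dim Z=\infty$, then $(\mathrm C_m)$ is false for every $m\ge1$.*

(ii) *If $Q$ is a finite product of orthants, second-order cones and semidefinite cones, then $(\mathrm C_m)$ holds exactly when $m$ exceeds the number* (7).

(iii) *If $Q\subset\mathbb R^n$ is semialgebraic, then $(\mathrm C_m)$ holds for all $m\geq1$ exactly when $Q$ is polyhedral.*

**Proof.** Combine Theorem 3.1, Corollary 3.6 and Theorem 3.7(i). □

## 4. Examples

In the first two examples, $K=\mathbb R^2_+$, $b=0$ and $Cx=(c(x),-c(x))^T$. The pair $(c,A)$ is tangential in each. By the proof of Theorem 3.1(ii), the primal efficient set is $\{(t,-t):t\ge0\}$ and the dual one is $\{(t,-t):t\in\mathbb R\}$.

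### 4.1. An extremal semidefinite problem

Let $k\ge2$ and $Q=\mathcal S^k_+$. Split a symmetric matrix $x$ into blocks, with diagonal blocks of orders $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, and put
$$x=\begin{pmatrix}x_{11}&x_{12}\\x_{12}^T&x_{22}\end{pmatrix},\qquad c(x)=\operatorname{tr}x_{11},\qquad Ax=x_{12}.$$
There are $\lfloor k^2/4\rfloor$ independent equations, and the identity matrix is strictly feasible. A positive semidefinite matrix with a zero diagonal block has zero off-diagonal blocks. Hence $S(c,A)=\{c\}$ and $E(c)\subset\ker A$.

By Theorem 3.10, no regular problem over $\mathcal S_+^k$ with $b=0$ and more equations violates converse duality. For $k=2$ the feasible set is polyhedral, and its image is that of Brumelle's example in [10], Section 4.2.

### 4.2. The orthant of $\ell^1$

Let $Q=\ell^1_+$ and
$$c(x)=\sum_{j\ge1}x_j,\qquad Ax=\sum_{j\ge1}(-1)^j\frac j{j+1}x_j.$$
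Then $A(Q)=\mathbb R$ and $S(c,A)=\{c-vA:|v|\le1\}$. All coefficients of these functionals are positive, so (2) holds. Here $c(x)=\|x\|$ on $Q$. Thus Remark 3.4 fails in infinite dimensions even when the objective is coercive on $Q$.

### 4.3. Nonpolyhedral cones with converse duality

Let $P\subset\mathbb R^2$ be the convex hull of the origin and the points $(1/j,1/j^2)$, $j\ge1$. Let $Q\subset\mathbb R^3$ be the closed convex cone whose dual is generated by $\{1\}\times P$. Each extreme point of $P$ lies on two different supporting lines. At the origin one can take the horizontal axis and the diagonal. Hence $\delta(F)=0$ for all faces $F$ of $Q^*$, and $\tau(Q)=0$ by Theorem 3.5. So semialgebraicity cannot be omitted from Theorem 3.10(iii). By Mirkil's theorem, this cone nevertheless has a nonclosed shadow.

Finally, consider
$$Q=\Bigl\{(t,x)\in\mathbb R\times\ell^2:\sum_j|x_j|\le t\Bigr\}.$$
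This cone is closed, convex and pointed, and its span is dense but not the whole space. Since $\ell^2\subset c_0$ and the norm of $c_0$ is polyhedral [13], the proof of Theorem 3.7(ii) shows that all its shadows are polyhedral. The efficient sets of (P) and (D) depend on $Q$, $A$ and $C$ only through the shadow $(C,A)(Q)$, which is here a linear image of an orthant. Theorem 3.14 of [10] therefore shows that these sets always coincide. Thus "generating" cannot be weakened to "having dense span" in Theorem 3.10(i).
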